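\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Certified Latent Feasibility: Near-Criticality of\\ the True Error for Arbitrary Modules under\\ Gaussian Noise or Random Masks}
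\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safeguarded learned restoration methods converge to a critical point of a handcrafted energy. This does not say whether the embedded networks were put to good use. We prove a guarantee for the true reconstruction error. Consider $M$ arbitrary black-box modules and one observation of an $n$-pixel image in white Gaussian noise of known variance $\sigma^2$. We turn the modules into linear constraints that the unknown image satisfies with high probability, and minimize a convex energy under these constraints. Now let an oracle who knows the image apply any of the modules to our output and the observed data, and average the result with our output using the best weight. For every image and every $t\le n$, the oracle lowers the squared error by more than $\sigma^2t$ with probability only $O(n^{3/2}\log(nM)/t^2)$. Thus the avoidable error is of order $\sigma^2n^{3/4}$ up to logarithms. A version covers deblurring with an invertible operator, and the same tail bound holds for noiseless inpainting from a random mask of fixed density. For inpainting the tail bound is optimal up to a logarithm. For denoising the exponent $3/4$ is optimal in root mean square, while at a high fixed confidence we only locate the best exponent between $2/3$ and $3/4$.
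\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{mage} restoration is often posed as the minimization of an energy $F$, and current solvers insert trained networks into the iteration. Liu \emph{et al.}~\cite{tlf} proposed to regard such task knowledge as a constraint,
\begin{equation}\label{eq:model}
\min_{\bu}F(\bu)\quad\text{s.t.}\quad\bu\in\cG,
\end{equation}
and called it Task-driven Latent Feasibility (TLF). Their algorithm averages a proximal gradient step with the output of a module, and keeps the average if it passes a test on $F$. The iterates converge to a critical point of $F$ with almost no condition on the network. Related safeguards appear in~\cite{fima,heaton}.

This guarantee concerns the energy, whereas a reconstruction is judged by its distance to the true image $\bx$. The two can be unrelated. If $F$ has a single critical point, the limit is the same for all modules, including a module that returns $\bx$ itself. We therefore ask whether the true error can take the place of $F$. Is it possible to compute an image whose \emph{error} cannot be noticeably reduced by averaging with any of the modules, without knowing $\bx$ and without assumptions on the modules?

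The difficulty is that the modules see the noise. To decide whether a step in a unit direction $\be$ is useful, one must estimate $\ip{\be}{\bx}$. If $\by=\bx+\sigma\bz\in\R^n$ and $\be$ is computed from $\by$, then $\ip{\be}{\by}$ can be wrong by $\sigma\sqrt n$. A step based on it can cost $\sigma^2n$, the whole energy of the noise.

Existing theory avoids this difficulty in several ways. Plug-and-play analyses restrict the denoiser, for example by a Lipschitz bound~\cite{ryu} or by relating it to a posterior mean~\cite{wolf}. Aggregation theory and holdout selection use candidates that are independent of the data on which they are compared~\cite{tsybakov,zhou}. Without independence, Bellec~\cite{bellec} matched the realized error of the best of $M$ \emph{affine} estimators of bounded operator norm, up to $O(\sigma^2\log M)$. Bellec and Zhang~\cite{bz} gave oracle inequalities for \emph{Lipschitz} estimators. Noise injection~\cite{tian,olt} applies to arbitrary estimators, but it evaluates them on a noisier input, where a discontinuous module may return something quite different. In selective inference, simultaneous intervals can have width of order $\sigma\sqrt n$~\cite{posi}, and conditional intervals~\cite{lee} can have infinite expected length~\cite{kl}. We know of no earlier bound of order $o(\sigma^2n)$ on the realized gain offered by arbitrary modules on the observed data.

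We obtain such a bound from a model of the form~\eqref{eq:model}, which we call Certified Latent Feasibility (CLF). The modules are run on a sequence of slightly degraded copies of the data, from the worst copy to the best. Every proposed direction is measured on the better copies and yields a half-space that contains $\bx$ with high probability. There is no better copy on which to measure a direction proposed on the observed data. We show that this last stage is statistically almost indistinguishable from the preceding ones, so that it too is unlikely to offer a large gain.

The Gaussian measurements adapt the construction of~\cite{tian,olt}. Minimizing a strongly convex function under accumulating cuts is a classical outer approximation idea, related to Haugazeau's method~\cite{bc}. Bounding the number of useful corrections by a potential is familiar from multicalibration~\cite{multi}, and a random horizon plays a similar role in~\cite{montanari}. Our contributions are as follows.
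\begin{itemize}
\item For white Gaussian noise of known level, and for noiseless inpainting from a random mask of fixed density, CLF leaves an avoidable error of order $n^{3/4}\sqrt{\log(nM)}$ at any fixed confidence. This holds for every image and all measurable modules (with values in $[0,1]^n$ for inpainting). We also treat any known nonsingular Gaussian noise covariance.
\item In white Gaussian noise, a unit linear functional selected by an arbitrary given rule admits a confidence interval of width $O(\sigma n^{3/8}\log^{1/4}n)$. The selection is not randomized.
\item The exponent $3/4$ cannot be improved, even with full knowledge of the modules. We prove this at a high fixed confidence for inpainting, and in root mean square for denoising. For denoising, the number of module calls is also of optimal order. At fixed confidence our denoising lower bound is only $n^{2/3}$, and we do not close this gap.
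\end{itemize}

\section{The Proposed Algorithmic Framework}

\subsection{Avoidable Error}

The unknown image $\bx\in\R^n$ is deterministic and the observation $\by$ is random. A \emph{module} is a Borel map $\cN(\bu,\by)\in\R^n$ of a current image and the data. It may be a proximal step, a network, or a complete run of a nonconvex solver. Given modules $\cN_1,\dots,\cN_M$, we define the \emph{avoidable error} of $\bu$ by
\begin{multline}\label{eq:R}
R(\bu,\by)=\|\bu-\bx\|^2\\
-\min_{j\le M}\min_{\alpha\in[0,1]}\|(1-\alpha)\bu+\alpha\cN_j(\bu,\by)-\bx\|^2 .
\end{multline}
For an estimator $\hx$ we write $R=R(\hx,\by)$. Both minima are taken for each realization of the data, with knowledge of $\bx$. Thus $R\le t$ says that $\hx$ is critical for the true error along all module directions, up to the tolerance $t$. For a module that ignores $\bu$, it implies $\|\hx-\bx\|^2\le\|\cN_j(\by)-\bx\|^2+t$.

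\subsection{Certified Latent Feasibility (CLF)}

The scheme has three ingredients. Section~\ref{sec:app} specifies them for each task.
\begin{itemize}
\item A Markov kernel $\mathsf D$ that degrades the data slightly.
\item Statistics $\theta_l(\bd;\by',\by'')$, where $\by'$ arises from $\by''$ by $l$ degradations. They serve as lower confidence bounds for $\ip{\bd}{\bx}$ when $\bd$ has been computed from $\by'$.
\item A jointly Borel energy $F(\bu;\by)$ such that $\bu\mapsto F(\bu;\by)-\|\bu\|^2$ is proper, lower semicontinuous and convex.
\end{itemize}
Examples of energies are $\|\bu-\by\|^2+\lambda\,\mathrm{TV}(\bu)$ and $\|\bu-g(\by)\|^2$ for an arbitrary pilot reconstruction $g$. The scheme is stated in Alg.~\ref{alg:clf}. It calls each module at most $N$ times and solves at most $N$ convex programs, each with at most $MN^2$ added linear constraints.

\begin{algorithm}[t]
\caption{Certified Latent Feasibility (CLF)}\label{alg:clf}
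\begin{algorithmic}[1]
\REQUIRE Data $\by$, modules $\cN_1,\dots,\cN_M$, budget $N\ge1$.
\STATE Draw the horizon $T$ uniformly from $\{0,\dots,N-1\}$.
\STATE Set $\by_0=\by$ and draw $\by_{i+1}\sim\mathsf D(\by_i)$ for $0\le i<T$.
\STATE Set $F=F(\cdot\,;\by_T)$ and $\cG=\R^n$.
\FOR{$k=T,T-1,\dots,0$}
\STATE For all $k<i\le T$ and $j\le M$, add to $\cG$ the cut\\ \quad$\ip{\bd^{ij}}{\bu}\ge\theta_{i-k}(\bd^{ij};\by_i,\by_k)$.
\STATE Set $\bu^k=\arg\min_{\cG}F$. If $\cG\cap\operatorname{dom}F=\emptyset$, set $\bu^k=\bu^{k+1}$.
\STATE Set $\bd^{kj}=\cN_j(\bu^k,\by_k)-\bu^k$ for $j\le M$.
\ENDFOR
\RETURN $\hx=\bu^0$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:shift}
The rules depend on the lag $i-k$ but not on the stage number $k$. Hence, in a run with horizon $T+l$, the triple $(F,\bu^l,\by_l)$ is the same function of $(\by_l,\dots,\by_{T+l})$ as the triple $(F,\bu^0,\by_0)$ is of $(\by_0,\dots,\by_T)$ in a run with horizon $T$.
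\end{remark}

\section{Error Analysis}

The analysis uses runs with fixed horizons up to $2N-1$, all with the same ingredients. It needs one degradation to be barely detectable and the cuts to be accurate.

\begin{assumption}\label{ass}
There are $a,\tau,\delta>0$ with the following properties.
\begin{itemize}
\item[(i)] The laws of $\by_0$ and $\by_1$ are at total variation distance at most $a/N$.
\item[(ii)] Put $r_l=\sqrt{\tau N/l}$. For each fixed horizon $T<2N$, with probability at least $1-\delta$, every cut $\ip{\bd}{\bu}\ge\theta$ of the run satisfies
\begin{equation}\label{eq:cut}
0\le\ip{\bd}{\bx}-\theta\le r_l\|\bd\|+r_l^2,
\end{equation}
where $l$ is the lag of the cut.
\end{itemize}
\end{assumption}

We will verify this assumption for arbitrary modules. Call a run \emph{accurate} if all its cuts satisfy~\eqref{eq:cut}. Let $\Omega=F(\bx)-\min F$, which measures how well the energy alone describes the image.

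\begin{thm}\label{thm:descent}
In every run, $F(\bu^T)\le\dots\le F(\bu^0)$. If the run is accurate and $\Omega<\infty$, then $\bx$ is feasible at every stage, and for $k\le i$,
\begin{align}
\|\bu^k-\bu^i\|^2&\le F(\bu^k)-F(\bu^i),\label{eq:pyth}\\
\|\bx-\bu^k\|^2&\le F(\bx)-F(\bu^k)\le\Omega.\label{eq:err}
\end{align}
\end{thm}
\begin{proof}
The feasible sets are closed, convex and nested. The minimum of $F$ over them can only increase, and the iterate is frozen once they miss $\operatorname{dom}F$. In an accurate run, $\bx$ satisfies every cut. By strong convexity, the minimizer $\bu^*$ of $F$ over a convex set satisfies $F(\bu)-F(\bu^*)\ge\|\bu-\bu^*\|^2$ for all $\bu$ in that set. We apply this at stage $i$ with $\bu=\bu^k$, and at stage $k$ with $\bu=\bx$.
\end{proof}

The next theorem is the main estimate. It controls the directions proposed at stage $0$, although the algorithm never tests them.

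\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the output of Alg.~\ref{alg:clf} satisfies, for all $t,\omega>0$,
\begin{multline}\label{eq:main}
\Pb(R>t)\le\Pb(\Omega>\omega)+\delta\\
+(4+5a)\,\frac{\omega}{t}\Big(\frac1N+\frac{16\tau}{t}\Big).
\end{multline}
\end{thm}
\begin{proof}
If $t>\omega$, the claim follows from $R\le\|\hx-\bx\|^2$ and~\eqref{eq:err}. If $t\le\omega$ and $t<16\tau$, the right side exceeds one. So assume $16\tau\le t\le\omega$ and set $l=\lceil16\tau N/t\rceil$. Then $1\le l\le N$ and $r_l^2\le t/16$.

In a run with a fixed horizon, define the events
\[
A_k=\{\Omega\le\omega,\ R(\bu^k,\by_k)>t\}.
\]
Let $\Phi_k=(F(\bx)-F(\bu^k))_+$ if $\Omega\le\omega$, and $\Phi_k=0$ otherwise. By Theorem~\ref{thm:descent}, $0\le\Phi_0\le\Phi_1\le\dots\le\omega$. For the run with horizon $T$, write $q_T=\Pb(A_0)$ and $\psi_T=\E\Phi_0$. Now fix $T<N$ and consider the run with horizon $T+l$.

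\emph{Step 1: a useful direction forces progress.} Suppose that this run is accurate and that $A_l$ occurs. Then there are $\bd=\bd^{lj}\ne0$ and $\alpha\in(0,1]$ such that $\gamma=\ip{\bd}{\bx-\bu^l}$ satisfies
\[
2\alpha\gamma>t+\alpha^2\|\bd\|^2 .
\]
This gives both $\gamma>t/2$ and $\gamma>\sqrt t\,\|\bd\|$. Hence
\[
r_l\|\bd\|+r_l^2<\gamma/4+\gamma/8<\gamma/2 .
\]
The iterate $\bu^0$ satisfies the cut with direction $\bd$ and lag $l$. By~\eqref{eq:cut},
\[
\ip{\bd}{\bu^0-\bu^l}\ge\gamma/2>\sqrt t\,\|\bd\|/2 .
\]
Therefore $\|\bu^0-\bu^l\|^2>t/4$, and \eqref{eq:pyth} and~\eqref{eq:err} give $\Phi_l-\Phi_0>t/4$. Since $\Phi_l\ge\Phi_0$ in every run,
\begin{equation}\label{eq:step1}
\frac t4\big(\Pb(A_l)-\delta\big)\le\E\Phi_l-\psi_{T+l}.
\end{equation}

\emph{Step 2: stage $l$ resembles a final stage.} A Markov kernel does not increase total variation distance. By Assumption~\ref{ass}(i) and the triangle inequality, the laws of $\by_0$ and $\by_l$ are within $al/N$. The paths $(\by_0,\dots,\by_T)$ and $(\by_l,\dots,\by_{T+l})$ are generated from these by the same kernel, so their laws are also within $al/N$. Remark~\ref{rem:shift} now gives
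\[
\Pb(A_l)\ge q_T-\frac{al}{N},\qquad\E\Phi_l\le\psi_T+\frac{\omega al}{N}.
\]
Substituting in~\eqref{eq:step1}, we obtain
\[
q_T\le\delta+\frac{al}{N}+\frac4t\Big(\psi_T-\psi_{T+l}+\frac{\omega al}{N}\Big).
\]

\emph{Step 3: averaging over the horizon.} The sum $\sum_{T<N}(\psi_T-\psi_{T+l})$ telescopes and is at most $l\omega$. Using $t\le\omega$, we find
\[
\Pb(R>t,\ \Omega\le\omega)=\frac1N\sum_{T<N}q_T\le\delta+(4+5a)\frac{\omega l}{tN}.
\]
Finally, $l/N\le1/N+16\tau/t$.
\end{proof}

\section{Applications for Image Modeling}\label{sec:app}

From now on $n\ge2$ and $L=\log(4N^2Mn^2)$. A run with horizon less than $2N$ has at most $2N^2M$ cuts. So if each cut violates~\eqref{eq:cut} with probability at most $2e^{-L}$, the run is accurate with probability at least $1-n^{-2}$. The letters $c,C$ denote positive absolute constants, and $c_\rho,C_\rho$ depend only on $\rho$.

\subsection{Image Deblurring and Denoising}

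Let $\by=\bx+\bS^{1/2}\bz$, where $\bz$ is standard Gaussian and $\bS\succ0$ is known. An observation $\mathbf K\bx+\sigma\bz$ with invertible blur $\mathbf K$ is equivalent to this model with $\bS=\sigma^2(\mathbf K^\top\mathbf K)^{-1}$. Put
\[
\kappa=\|\bS\|_F,\qquad h=\frac1{2N\kappa},\qquad\tau=128\kappa L,
\]
where $\|\cdot\|_F$ is the Frobenius norm. With independent standard Gaussian vectors $\bw_i$, we choose
\begin{align*}
\by_{i+1}&=\by_i+\sqrt h\,\bS\bw_{i+1},\\
\bv&=\by_i-(lh)^{-1}\bS^{-1}(\by_i-\by_{i-l}),\\
\theta_l(\bd;\by_i,\by_{i-l})&=\ip{\bd}{\bv}-\tfrac12r_l\|\bd\|.
\end{align*}

\begin{thm}\label{thm:gauss}
For all modules, every energy as above, every $\bx\in\R^n$ and all $t,\omega>0$,
\[
\Pb(R>t)\le\Pb(\Omega>\omega)+\frac1{n^2}+\frac{5\omega}{t}\Big(\frac1N+\frac{2048\kappa L}{t}\Big).
\]
\end{thm}
\begin{proof}
We verify Assumption~\ref{ass} with $a=1/5$ and $\delta=n^{-2}$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\bS$, the Kullback--Leibler divergence of the law of $\by_1$ from that of $\by_0$ is
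\[
\tfrac12\sum_p\big(h\lambda_p-\log(1+h\lambda_p)\big)\le h^2\kappa^2/4 .
\]
Pinsker's inequality bounds the total variation distance by $h\kappa/\sqrt8\le1/(5N)$.

Consider a cut with $1\le l\le i<2N$. Its direction $\bd$ is a function of $(\by_i,\by_{i+1},\dots)$. The covariance of $\by_i$ is $\bS_i=\bS+ih\bS^2$. The centered vector $\by_i-\bv$ has covariance $\bI/(lh)$, and its cross-covariance with $\by_i$ is $\bS$. Gaussian regression on $\by_i$ gives
\[
\bv-\bx=\bm\beta-\bm\zeta,\qquad\bm\beta=(\bI-\bS\bS_i^{-1})(\by_i-\bx).
\]
Here $\bm\zeta$ is centered Gaussian, has covariance at most $\bI/(lh)$, and is independent of $(\by_i,\by_{i+1},\dots)$. Hence $|\ip{\bd}{\bm\zeta}|\le\|\bd\|\sqrt{2L/(lh)}$ except with probability $e^{-L}$.

The covariance of $\bm\beta$ is $(ih)^2\bS^4\bS_i^{-1}\preceq\kappa^{-2}\bS^3$. Its trace is at most $\kappa$, and $\kappa\le1/(lh)$. By Gaussian concentration, $\|\bm\beta\|\le(1+\sqrt{2L})/\sqrt{lh}$ except with probability $e^{-L}$. Outside these two events, since $L\ge1$,
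\[
|\ip{\bd}{\bv-\bx}|\le4\sqrt{L/(lh)}\,\|\bd\|=\tfrac12r_l\|\bd\|.
\]
This implies~\eqref{eq:cut}, and Theorem~\ref{thm:main} applies.
\end{proof}

The tolerance at fixed confidence is therefore of order $\omega/N+\sqrt{\omega\kappa L}$, where $\omega$ is a high quantile of $\Omega$. For $F=\|\bu-g(\by_T)\|^2$, the quantity $\Omega$ is the squared error of the pilot, so a good handcrafted model sharpens the guarantee. Even the trivial pilot gives the following.

\begin{cor}\label{cor:white}
Let $\bS=\sigma^2\bI$ and $N\le n$. Let $F(\bu)=\|\bu-\by_T\|^2$ where this is at most $4\sigma^2n$, and $F(\bu)=\infty$ elsewhere. For all modules, all $\bx\in\R^n$ and $0<t\le4n$,
\begin{equation}\label{eq:white}
\Pb(R>\sigma^2t)\le C\Big(\frac{n}{Nt}+\frac{n^{3/2}\log(nM)}{t^2}\Big).
\end{equation}
For $N=\lceil\sqrt n\rceil$ the first term may be omitted, and
\[
(\E R^2)^{1/2}\le C\sigma^2n^{3/4}\sqrt{\log(nM)\log n}.
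\]
\end{cor}
\begin{proof}
Here $\kappa=\sigma^2\sqrt n$. Given $T$, the noise in $\by_T$ is white with variance at most $3\sigma^2/2$. For $\omega=4\sigma^2n$ we get $\Pb(\Omega>\omega)\le\Pb(\chi_n^2>8n/3)\le e^{-n/3}$. Theorem~\ref{thm:gauss} yields~\eqref{eq:white}, because $e^{-n/3}+n^{-2}\le Cn^{3/2}/t^2$.

If $N=\lceil\sqrt n\rceil$, then $n/(Nt)\le4n^{3/2}/t^2$. Integrating the tail bounds $\E\min(R,\omega)^2$ by $C\sigma^4n^{3/2}\log(nM)\log n$. By~\eqref{eq:err}, $\Pb(R>\omega)\le Cn^{-2}$. Also $R\le2\omega+2\|\by_T-\bx\|^2$, so $\E R^4\le C\sigma^8n^4$. By the Cauchy--Schwarz inequality, the event $R>\omega$ contributes at most $C\sigma^4n$ to $\E R^2$.
\end{proof}

\begin{cor}\label{cor:posi}
Let $\bS=\sigma^2\bI$ and let $\be(\by)$ be any Borel unit vector. There is an estimator $\hx$, using $O(\sqrt n)$ evaluations of $\be$, such that for all $\bx$ and $0<s\le2\sqrt n$,
\[
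\Pb\big(|\ip{\be(\by)}{\hx-\bx}|>\sigma s\big)\le Cn^{3/2}s^{-4}\log n .
\]
\end{cor}
\begin{proof}
Use the two modules $\bu\pm\sigma s\,\be(\by)$. The cuts are positively homogeneous in $\bd$, so the output does not depend on $s$. On the stated event, one of the modules gains
\[
2\sigma s|\ip{\be(\by)}{\hx-\bx}|-\sigma^2s^2>\sigma^2s^2 .
\]
Apply Corollary~\ref{cor:white} with $t=s^2$ and $N=\lceil\sqrt n\rceil$.
\end{proof}

\begin{remark}
All averages of a proximal step and a module step from $\bu$, as formed in TLF, lie in a plane through $\bu$. Take an orthonormal basis $\be_1,\be_2$ of its directions and use the four modules $\bu\pm\sigma\sqrt t\,\be_j$. If $R\le\sigma^2t$, then no point of this plane improves on $\hx$ by more than $2\sigma^2t$. One may also add the first $M'$ iterates of any solver as modules. Then CLF competes with oracle early stopping, and $M'$ enters only through the logarithm.
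\end{remark}

\subsection{Image Inpainting}

Let $\bx\in[0,1]^n$. The mask $S$ contains each pixel independently with probability $\rho\in(0,1)$, and $\by=(S,\bx_S)$. The modules take values in $[0,1]^n$, as can be arranged by clipping. The error in~\eqref{eq:R} includes all missing pixels.

Take $F(\bu)=\|\bu\|^2$ on $[0,1]^n$ and $F=\infty$ elsewhere. Let $N\le\sqrt n$, $B=\lfloor\sqrt n/N\rfloor$ and $\tau=16\sqrt nL$. The kernel $\mathsf D$ hides $B$ observed pixels chosen uniformly at random, or all of them if fewer remain. With $S_i$ the mask of $\by_i$, we choose
\begin{multline*}
\theta_l(\bd;\by_i,\by_{i-l})=\sum_{p\in S_i}d_px_p+\frac{n-|S_i|}{lB}\sum_{p\in S_{i-l}\setminus S_i}d_px_p\\
-\tfrac12\big(r_l\|\bd\|+r_l^2\big).
\end{multline*}

\begin{thm}\label{thm:mask}
For all such modules, all $\bx\in[0,1]^n$ and all $t>0$,
\[
\Pb(R>t)\le C_\rho\Big(\frac n{Nt}+\frac{n^{3/2}\log(nM)}{t^2}\Big).
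\]
For $N=\lfloor\sqrt n\rfloor$ the first term may be omitted.
\end{thm}
\begin{proof}
Both $S_0$ and $S_1$ are uniform given their sizes, and $|S_1|=(|S_0|-B)_+$. Shifting a unimodal law on the integers by $B$ moves it in total variation by at most $B$ times its largest atom. For the binomial law this is at most $C_\rho B/\sqrt n$. So Assumption~\ref{ass}(i) holds with $a=C_\rho$.

Condition on a value of $|S_0|$ that is at least $2\sqrt n$. The remaining values have probability at most $C_\rho/n$. Given $(\by_i,\by_{i+1},\dots)$, the direction $\bd$ is fixed, and $S_{i-l}\setminus S_i$ is a uniform sample of $lB$ of the $n'=n-|S_i|$ unobserved pixels. The sampled values $d_px_p$ lie in $[-1,1]$ and have second moment at most $\|\bd\|^2/n'$.

Bernstein's inequality holds for sampling without replacement by~\cite[Theorem~4]{hoeffding}. So, except with probability $2e^{-L}$, the first two terms of $\theta_l$ estimate $\ip{\bd}{\bx}$ with error at most
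\[
\|\bd\|\sqrt{\frac{2nL}{lB}}+\frac{4nL}{3lB}\le\tfrac12\big(r_l\|\bd\|+r_l^2\big).
\]
Here we used $B\ge\sqrt n/(2N)$, which gives $r_l^2\ge8nL/(lB)$. Thus Assumption~\ref{ass}(ii) holds with $\delta=C_\rho/n$. Since $\Omega\le n$ and $R\le n$, we may take $\omega=n$ and $t\le n$ in Theorem~\ref{thm:main}. Both claims follow.
\end{proof}

\section{Optimality Results}

In the first two results, an estimator is any randomized function of the data. It may know the modules completely and use unlimited computation. Each proof constructs a prior on $\bx$, and a lower bound on the average failure probability then holds for some image.

\subsection{Image Inpainting}

\begin{thm}\label{thm:lowmask}
Fix $\rho\in(0,1)$ and let $n$ be large enough. For every $0<t\le(1-\rho)n/120$ there are two modules such that every estimator with values in $[0,1]^n$ satisfies
\[
\sup_{\bx\in[0,1]^n}\Pb(R>t)\ge c_\rho\min\{1,\,n^{3/2}/t^2\}.
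\]
\end{thm}

The prior will leave a large set of missing pixels undecided between two opposite patterns. We use the general secret sharing scheme of~\cite{isn}, and a random family of overlapping supports in the spirit of~\cite{talagrand}. The construction relies on pixel values being observed exactly.

\begin{proof}
By monotonicity in $t$, we may assume $t\ge n^{3/4}$.

\emph{Step 1: prescribing the posterior.} Suppose that for each mask $S$ we have a subspace $\cA(S)\subset\mathbb F_2^n$ whose vectors vanish on $S$, and that $\cA(S)\subset\cA(U)$ whenever $U\subset S$. Draw $\bb$ uniformly from $\mathbb F_2^n$. Independently for every nonempty set $U$ of pixels, give each pixel of $U$ a share in $\mathbb F_2^n/\cA(U)$. The shares are uniform subject to having sum $\bb+\cA(U)$. Encode the finitely many shares of pixel $p$ injectively in a number $\eta_p\in[0,0.1]$, and put $x_p=0.9b_p+\eta_p$.

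Let $S\ne\emptyset$ be observed. For $U\not\subset S$, the visible shares are independent of $\bb$. The bits $\bb_S$, and the law of the shares for each $U\subset S$, depend only on the coset $\bb+\cA(S)$. The shares for $U=S$ reveal this coset. Hence the posterior of $\bb$ is uniform on it.

Call a nonempty set $Q$ of pixels \emph{ambiguous} for $S$ if the restriction of $\cA(S)$ to $Q$ is $\{\mathbf0,\mathbf1\}$. Then $\bb_Q$ is equally likely to be one of two known complementary patterns. Choose a largest ambiguous set, and let the two modules overwrite $\bu_Q$ with these two patterns. If there is no such set, or $S$ is empty, they return $\bu$.

Any $\hx_Q$ is at distance at least $0.5\sqrt{|Q|}$ from one of the patterns, and $\bx_Q$ is within $0.1\sqrt{|Q|}$ of the correct pattern. With conditional probability at least $1/2$, therefore,
\[
R\ge(0.4^2-0.1^2)|Q|=0.15|Q|.
\]
It remains to choose $\cA$ so that an ambiguous set of size at least $7.5t$ exists with probability at least $c_\rho n^{3/2}/t^2$.

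\emph{Step 2: one random matrix.} Put
\[
\beta=\frac{60t}{(1-\rho)n},\quad\epsilon=\frac1{\beta\sqrt n},\quad m=\lfloor(1-\epsilon)\beta\rho n\rfloor .
\]
Then $\beta\le1/2$ and $\epsilon\le n^{-1/4}$. Let $\bH\in\mathbb F_2^{n\times m}$ have independent rows. Each row is \emph{active} with probability $\beta$. Active rows are uniform and the others are zero.

Fix a mask $S$ whose size $s$ lies in $[\rho n,\rho n+\sqrt n]$. Such masks have total probability at least $c_\rho$. The number of active rows in $S$ has the binomial law $\pi_s$ with parameters $s,\beta$. The ratio
\[
\frac{\pi_s(k)}{\pi_s(k-1)}=\frac{(s-k+1)\beta}{k(1-\beta)}
\]
decreases in $k$. At $k=m$ it is at least $\beta s/m\ge1/(1-\epsilon)$, and it is at most $3/2$ for large $n$.

Let $\bH_S$ consist of the rows in $S$. If $k$ of them are active, then $\ker\bH_S\ne0$ with probability at most $\min(1,2^{m-k})$. Summing two geometric series gives
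\begin{equation}\label{eq:ker}
\Pb(\ker\bH_S\ne0)\le\Big(\frac1\epsilon+6\Big)\pi_s(m-1)\le\frac{2\pi_s(m-1)}{\epsilon}.
\end{equation}
Let $E$ be the event that exactly $m-1$ rows in $S$ are active and that they are linearly independent. On $E$ the kernel is a line. Since $\prod_{j\ge2}(1-2^{-j})\ge1/2$, for large $n$ we have
\begin{equation}\label{eq:E}
\pi_s(m-1)/2\le\Pb(E)\le\pi_s(m-1)\le1/2 .
\end{equation}
Moreover, with $k=m-1$,
\[
\frac{\pi_{s+1}(k)}{\pi_s(k)}=1-\frac{\beta(s+1)-k}{s+1-k}=1-O_\rho(n^{-1/2}).
\]
So, if $\pi^*$ is the maximum of $\pi_s(m-1)$ over our range of $s$, then $\pi_s(m-1)\ge c_\rho\pi^*$ throughout that range.

\emph{Step 3: many random matrices.} Take $J=1+\lfloor\epsilon/(16\beta\pi^*)\rfloor$ independent copies $\bH^1,\dots,\bH^J$. For every mask $U$, set
\[
\cA(U)=\sum_{j=1}^J\{\bH^j\bv:\ \bH^j_U\bv=0\}.
\]
These subspaces have the properties required in Step~1.

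For our fixed $S$, the bound~\eqref{eq:E} shows that $E$ occurs for some copy with probability at least
\[
1-e^{-c_\rho J\pi^*}\ge1-e^{-c_\rho\epsilon/(16\beta)}.
\]
This is at least $c'_\rho n^{3/2}/t^2$, since $\epsilon/\beta=1/(\beta^2\sqrt n)$ and $t\ge n^{3/4}$.

Condition on $j$ being the first such copy. Let $\nu$ count the other copies with a nonzero kernel on $S$. By~\eqref{eq:E}, the conditioning at most doubles the probability of an event concerning one other copy. So~\eqref{eq:ker} gives $\E\nu\le4(J-1)\pi^*/\epsilon\le1/(4\beta)$, and $\nu\le1/(2\beta)$ with probability at least $1/2$.

Now condition on all rows in $S$, with $\nu\le1/(2\beta)$, and let $\bv$ span $\ker\bH^j_S$. Let $Q$ consist of the pixels $p\notin S$ such that $(\bH^j\bv)_p=1$ and row $p$ is inactive in those $\nu$ other copies. If nonempty, $Q$ is ambiguous. The rows outside $S$ are independent of the conditioning. So the missing pixels belong to $Q$ independently, each with probability
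\[
\tfrac12\beta(1-\beta)^\nu\ge\beta/4 .
\]
For large $n$, Chebyshev's inequality gives $|Q|\ge(1-\rho)\beta n/8=7.5t$ with probability at least $1/2$.

Averaging over $S$ gives the required probability over the mask and the matrices together. Some fixed choice of the matrices does at least as well.
\end{proof}

Theorems~\ref{thm:mask} and~\ref{thm:lowmask} determine the best failure probability for two modules, up to a factor $\log n$, at every tolerance $t\le(1-\rho)n/120$.

\subsection{Image Denoising}

\begin{thm}\label{thm:lowgauss}
Let $\by=\bx+\sigma\bz$, let $n$ be large enough, and let $1\le t\le n/5$. There is a Borel unit vector $\be(\by)$ such that every estimator satisfies
\[
\sup_{\bx}\Pb\big(|\ip{\be(\by)}{\hx-\bx}|>\sigma\sqrt t\big)\ge c\min\{1,\,n/t^{3/2}\}.
\]
The same lower bound holds for $\sup_\bx\Pb(R>\sigma^2t)$ with the two modules $\bu\pm\sigma\sqrt t\,\be(\by)$.
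\end{thm}
\begin{proof}
Let $\sigma=1$. We first work in a large dimension $m$ and use a random constellation at the critical density of~\cite{poltyrev}. Let $\mathcal C$ be a Poisson process of intensity $\lambda=(2\pi e)^{-m/2}$ in a cube. Take the cube so large that at least half of its volume is farther than $\sqrt{2m}$ from the boundary. For a fixed $\by$, put
\[
W(\bc)=e^{(m-\|\bc-\by\|^2)/2},\qquad\Lambda=\sum_{\bc\in\mathcal C}W(\bc).
\]
Then $\lambda W$ is the standard Gaussian density centered at $\by$. Under the uniform prior on $\mathcal C$, the data have density $\lambda\Lambda/|\mathcal C|$, and the posterior weights are $W(\bc)/\Lambda$.

Call $\by$ \emph{undecided} if the following three conditions hold.
\begin{itemize}
\item[(a)] Exactly one point $\bc^*\in\mathcal C$ lies in the shell $m-2\le\|\bc-\by\|^2\le m$. Let $\be$ be the unit vector from $\by$ to $\bc^*$.
\item[(b)] The points with $m+10\le\|\bc-\by\|^2\le2m$ and $\ip{\be}{\bc-\by}\le0$ have total weight at least $1/8$.
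\item[(c)] The points outside the shell have total weight at most $8$.
\end{itemize}

Let $\by$ be in the cube, farther than $\sqrt{2m}$ from its boundary. On the shell we have $1\le W\le e$. The expected number of points in it is thus comparable to $\Pb(m-2\le\chi_m^2\le m)\asymp m^{-1/2}$. So (a) has probability at least $c/\sqrt m$.

Condition on the points in the shell. The weight in (b) has mean $\frac12\Pb(m+10\le\chi_m^2\le2m)$, which tends to $1/4$. Its variance is at most $e^{-5}$ times its mean. By Chebyshev's inequality, (b) fails with probability at most $1/4$ for large $m$. The weight in (c) has mean at most one, so (c) fails with probability at most $1/8$.

The set $V$ of undecided observations therefore satisfies $\lambda\,\E\operatorname{vol}(V)\ge cm^{-1/2}\E|\mathcal C|$. Fix a nonempty realization with $\lambda\operatorname{vol}(V)\ge cm^{-1/2}|\mathcal C|$. On $V$ we have $1\le\Lambda\le11$. Hence the data are undecided with probability at least $c/\sqrt m$. For undecided data, each of the two events
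\[
\ip{\be}{\bx-\by}\ge\sqrt{m-2},\qquad\ip{\be}{\bx-\by}\le0
\]
has posterior probability at least $1/88$.

Now take $m=\max(m_0,\lceil4t\rceil+3)$ with $m_0$ a large constant. Use this prior independently on $\lfloor n/m\rfloor$ disjoint blocks of pixels, and set the remaining pixels to zero. Some block is undecided with probability at least $c\min(1,n/t^{3/2})$. Let $\be(\by)$ be the direction of the first such block, and a fixed unit vector if there is none.

Since $\sqrt{m-2}>2\sqrt t$, any estimate of $\ip{\be}{\bx}$ is wrong by more than $\sqrt t$ throughout one of the two events above. This proves the first claim. The second follows as in Corollary~\ref{cor:posi}.
\end{proof}

The choice $t=n/5$ gives $\sup_\bx(\E R^2)^{1/2}\ge c\sigma^2n^{3/4}$, which matches Corollary~\ref{cor:white} up to $\log n$. The choice $t=n^{2/3}$ shows that, at a sufficiently high fixed confidence, the tolerance must be at least $\sigma^2n^{2/3}$. Likewise the interval of Corollary~\ref{cor:posi} needs half-width at least $\sigma n^{1/3}$.

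\subsection{Number of Module Calls}

By~\eqref{eq:white}, $O(n/t)$ calls per module achieve any tolerance $\sigma^2t$ with $Cn^{3/4}\sqrt{\log(nM)}\le t\le n$, with probability at least $3/4$. A standard resisting oracle argument~\cite{ny} shows that this order is necessary.

\begin{thm}
Let $\by=\bx+\sigma\bz$, $t\ge\log n$ and $m=\lceil20t\rceil$. Consider a procedure that accesses one module only through evaluations, and makes fewer than $\lfloor n/m\rfloor$ of them. Then $\Pb(R>\sigma^2t)\ge1/2$ for some module and some image.
\end{thm}
\begin{proof}
Let $\sigma=1$, draw $\bx$ standard Gaussian, and form $\lfloor n/m\rfloor$ disjoint blocks of size $m$. The module finds the first block on which $\bu$ has squared error greater than $t$, if there is one, and replaces it by that block of $\bx$. Count its evaluation at $\hx$ as one further query.

Compare it with an oracle that reveals the blocks in order, and answers as if every query had squared error greater than $t$ on the first unrevealed block. This oracle reveals at most one block per query, so an unrevealed block exists at every query. Given its earlier answers and $\by$, that block is Gaussian with covariance $\bI/2$. A query is therefore within $\sqrt t$ of it with probability at most $\Pb(\chi_m^2\le m/10)\le2^{-m}$.

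With probability at least $1-n2^{-m}\ge1/2$, this never happens. Then the oracle and the module agree on all queries, and the last query shows that $R>t$.
\end{proof}

\section{Conclusions}

Arbitrary modules can define a feasible set that contains the true image with high probability and captures nearly all the improvement they offer. Under white Gaussian noise of known level, or a random mask of fixed density, minimizing a convex energy over this set leaves an avoidable error of order $n^{-1/4}$ per pixel, up to logarithms. The rate is optimal for inpainting at a high fixed confidence and for denoising in root mean square. The constants are not optimized, and we make no claim about empirical performance. For Gaussian noise at fixed confidence, the optimal exponent of the total avoidable error lies in $[2/3,3/4]$ and remains to be determined.

\end{document}
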